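# Learning the Whole Top-k Curve under Label Ambiguity: Algorithms and Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several labels fit an instance and only one is annotated, a classifier is judged by its top-$k$ curve. Existing theory identifies the Bayes optimal scorer and studies surrogate losses. It does not say which curve can be learned in polynomial time, even when the optimal scorer is linear. We determine this curve in a semi-random model of ambiguity: within any subset of labels, the annotated label scores on average at least as well as a random one of the $K$ best. The model covers all distributions with at most $K$ relevant labels per instance whose Bayes ranking is linear with a positive margin. It also covers Massart halfspaces.

We give polynomial-time algorithms that learn one linear scorer whose decoded ranking has top-$k$ error at most $(1-1/K)^k+\varepsilon$ **for all $k$ at once**. The feature distribution is arbitrary, and the number of classes does not appear in the sample bounds. One bound is free of the dimension, and the other is polylogarithmic in the inverse margin. The curve is optimal: no efficient statistical query algorithm improves it at any $k$, even when the true scorer has vanishing top-1 error. Finally, with top-$K$ separability alone, such algorithms cannot beat a random ranking.

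## 1 Introduction

Top-$k$ error is the usual measure for classification with many overlapping classes, where an annotator reports just one of several reasonable labels. Wang, Xu, Yang, He, Cao and Huang [1] argued that a single $k$ is not enough. The number of relevant labels varies across the data, and the $k$ of interest may change after training. They proposed the partial area under the top-$k$ curve (AUTKC) and showed that its Bayes optimal scorers are those that preserve the ranking of the most probable labels.

This leaves an algorithmic question. Suppose that the model is linear and contains a ranking-preserving scorer.

**(Q)** *Which top-$k$ curve can be guaranteed in polynomial time?*

Fisher consistency does not answer (Q), because it concerns minimization over all measurable functions. With two classes, (Q) contains the problem of learning halfspaces with Massart noise. Convex surrogates can fail completely there, and the first efficient algorithm appeared only in 2019 [4]. With three classes, even random classification noise with a known confusion matrix is hard for statistical query (SQ) algorithms [11].

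We show that ambiguity has structure that general label noise lacks. If the annotator chooses among a few high-scoring labels, this remains true after any labels are removed. Sec. 3 expresses this property through inequalities with a single parameter $K$. Sec. 5 turns them into algorithms that achieve
$$
\text{top-}k\text{ error}\ \le\ (1-1/K)^k+\varepsilon\qquad\text{for every }k\ge1 .
$$
Thus a list of $O(K\log(1/\varepsilon))$ labels contains the annotation with probability $1-\varepsilon$, however many classes there are. Sec. 6 proves matching lower bounds.

The contributions are as follows.

- **Efficient algorithms.** To our knowledge, these are the first distribution-free polynomial-time guarantees for the top-$k$ curve under instance-dependent ambiguity (Thms. 2 and 3).
- **The exact curve.** In our model, no point of the curve can be improved by efficient SQ algorithms (Thm. 4).
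- **The role of the annotator.** If the annotation is only known to lie among the $K$ best labels, efficient SQ algorithms may need lists of length $\exp(K^{\Omega(1)})$ (Thm. 5).

## 2 Related Work

### 2.1 Top-k Optimization

Surrogates for top-$k$ error and AUTKC are studied in [1], [2], [3]. Yang and Koyejo [3] also ask what can be done when a linear scorer has zero top-$k$ error, and show that cross-entropy can fail on such data. The assumption that label probabilities are ordered by a linear score goes back to Manski [14]. The sample complexity of list prediction is treated in [15], [16], without computational constraints.

In contrast to these works, we bound the actual top-$k$ errors of a polynomial-time learner.

### 2.2 Halfspaces with Massart Noise

If each binary label is flipped with probability at most $\theta$, error $\theta+\varepsilon$ is achievable in polynomial time [4], and by a proper learner [5]. With margin $\gamma$, it takes $\tilde O(\gamma^{-2}\varepsilon^{-2})$ examples [6], [7]. The Perspectron of [6] is the closest predecessor of our first algorithm. It divides the gradient of a leaky ReLU loss by the current margin plus $\gamma$, and related reweightings appear in [7], [8]. Beating $\theta$ is SQ-hard [9], [10].

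We take the idea of reweighting from [6], [7], [8]. From [9], [10] we take the plan of hiding a low-degree polynomial along a Gaussian direction, within the framework of [17]. For two classes our first update is the Perspectron. What is new here is the multiclass model, the decoder, the label-dependent weights, and a hard instance that is tight at every $k$.

### 2.3 Multiclass Linear Classification with Noise

Distribution-free learning with multiclass random noise is SQ-hard, and with many classes it can be hard to beat guessing [11]. Recent robust algorithms assume Gaussian or log-concave features [12], [13]. For bandits whose rewards are ordered by a linear score, [8] obtains a fixed advantage over a random action.

Our results restrict the annotator instead of the feature distribution, and the error guarantee does not weaken as classes are added.

## 3 Preliminaries

### 3.1 The Top-k Curve and Linear Scorers

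Let $\mathcal Y$ be a set of $C$ labels, $\mathcal D$ a distribution on $\mathcal X\times\mathcal Y$, and $\eta_y(x)=\mathbb P[y\mid x]$. A label is *relevant* to $x$ if $\eta_y(x)>0$. A ranker maps $x$ to a possibly random ordering of $\mathcal Y$. Its top-$k$ error $\mathrm{err}_k$ is the probability that $y$ is not among the first $k$ labels. Its AUTKC error with cutoff $B$ is $\frac1B\sum_{k\le B}\mathrm{err}_k$.

Fix features $\phi(x,y)\in\mathbb R^d$ with $\|\phi(x,y)\|\le1$. A vector $w$ gives the scores $s_y^w(x)=\langle w,\phi(x,y)\rangle$. The usual multiclass linear model is $\phi(x,y)=e_y\otimes x$. In that case $d$ counts all weights and $\|w\|$ is the Frobenius norm.

### 3.2 A Model of Label Ambiguity

Let $K>1$ be real and put $\theta=1-1/K$. For $S\subseteq\mathcal Y$ with $|S|\ge K$, define
$$
M_K(s;S)=\max\{\langle p,s\rangle:\ p\text{ is a probability vector on }S,\ p_i\le 1/K\text{ for all }i\}.
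$$
For integer $K$, this is the mean of the $K$ largest scores in $S$.

**Definition 1.** Let $\gamma\in(0,1]$. The distribution $\mathcal D$ is *$(K,\gamma)$-ambiguous* if there is $w^*$ with $\|w^*\|\le1$ and scores $s^*$ such that
$$
\sum_{y\in S}\eta_y(x)\,\big(s_y-M_K(s;S)\big)\ \ge\ 0 \tag{1}
$$
for almost every $x$, every $S$ with $|S|\ge K$, and every $s$ with $\|s-s^*(x)\|_\infty\le\gamma$.

Subject to (1), an adversary may choose $\eta(x)$ separately for each $x$. The parameter $\gamma$ plays the role of a margin. Increasing $K$ or decreasing $\gamma$ weakens the condition.

**Remark 1.** For integer $K$, we have $M_K(s;\mathcal Y)-s_y=\frac1K\sum_{k\le K}(s_{[k]}-s_y)$, where $s_{[k]}$ is the $k$-th largest score. This has the form of the AUTKC surrogate of [1] with the linear loss $\ell(t)=-t$. Condition (1) asks that its conditional risk be nonpositive on every subset of at least $K$ labels.

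The next result gives examples. It is proved in Appendix A.

**Proposition 1.** $\mathcal D$ is $(K,\gamma)$-ambiguous if there is $w^*$ with $\|w^*\|\le1$ such that, at almost every $x$, one of the following holds.

- **(a) Ranking preservation.** At most $K$ labels are relevant, and $\eta_i>\eta_j$ implies $s_i^*\ge s_j^*+2\gamma$.
- **(b) No neglected label.** Every relevant label has probability at least $1/K$ and outscores every irrelevant label by at least $2\gamma$.
- **(c) Runner-up noise.** Here $K\le2$. The annotation is the best label, except that with probability at most $\theta$ it is the second best. Each of these two outscores all later labels by at least $2\gamma$.
- **(d) Cascade.** The annotator reads the labels in decreasing order of $s^*$ and stops at each with conditional probability at least $\beta$. Every relevant label outscores the next label by at least $4\gamma$, and $K\ge1+\lceil3\beta^{-1}\ln\frac4{\beta\gamma}\rceil$.

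Case (a) is the situation that motivates [1], with a linear Bayes optimal scorer. Case (c) with $\phi(x,\pm1)=\pm x$ is the Massart halfspace model. In case (d), all labels may be relevant.

## 4 Roadmap for Learning the Curve

Condition (1) says that $w^*$ has small risk for a convex loss. Turning this into a bound on the curve meets two challenges.

**(C1)** *The loss measures scores, while the curve measures ranks.* With two classes, dividing by the single score gap converts one into the other. With many classes there are many gaps, possibly of very different sizes.

**(C2)** *The margin may be tiny.* Strict ranking preservation with bounded bit complexity guarantees only an exponentially small $\gamma$.

For (C1), we draw the next label at random, so that the normalized loss is exactly an affine function of the success probability. For (C2), we use a second-order update that damps examples of high leverage. Both steps need weights that depend on the observed label. Such weights would normally bias the update. They are allowed here because (1) holds on subsets.

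## 5 Efficient Learning of the Top-k Curve

### 5.1 The Decoder

Put $m=\lceil K\rceil-1$. Given $w$, $x$ and a nonempty set $S$ of remaining labels, we define a distribution $r$ on $S$. If $|S|<K$, it is uniform. Otherwise, let $H$ consist of the $m$ highest-scoring labels of $S$, and let $c$ be the next one. Ties are broken by a fixed order. Put $a_i=\gamma$ for $i\in H$ and $a_i=-\gamma$ otherwise, and define
$$
\tilde s=s^w(x)+a,\qquad b=\frac1K\sum_{i\in H}(\tilde s_i-\tilde s_c),\qquad r_i=\frac{\tilde s_i-\tilde s_c}{Kb}\,\mathbf 1[i\in H].
$$
Since $K\le m+1\le2m$, we have $b\ge 2m\gamma/K\ge\gamma$.

The decoder starts with $S_1=\mathcal Y$. At step $j$, it draws the $j$-th label of the ranking from the distribution $r$ on $S_j$, and removes it to obtain $S_{j+1}$. We set $S_j=\emptyset$ for $j>C$, and write $\mathrm{err}_k(w)=\mathbb P[y\in S_{k+1}]$.

### 5.2 An Update for Each Point of the Curve

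For $|S|\ge K$, let $p$ put mass $1/K$ on each label of $H$ and mass $1-m/K$ on $c$. For $y\in S$, define
$$
\psi_y=\phi(x,y)-\sum_ip_i\phi(x,i),\qquad V_y=\tilde s_y-\langle p,\tilde s\rangle,\qquad b_y=\max\{b,-V_y\}.
$$
Note that $\langle p,\tilde s\rangle=\tilde s_c+b$. Hence $V_y=b(Kr_y-1)\ge-b$ on $H\cup\{c\}$, and $V_y\le-b$ on the rest of $S$. This gives the identity that resolves (C1):
$$
V_y/b_y=Kr_y-1\qquad\text{for all }y\in S. \tag{2}
$$

A *round for $k$* takes a fresh example $(x,y)$ and proceeds as follows.

1. Pick $j\in\{1,\dots,k\}$ with probability $\theta^{k-j}/K$. With the remaining probability $\theta^k$, skip the round.
2. Run the decoder on $x$ to obtain $S=S_j$.
3. Call the round *active* if it was not skipped, $|S|\ge K$ and $y\in S$. Put $g=\psi_y/b_y$ in an active round, and $g=0$ otherwise.

**Theorem 1.** If $\mathcal D$ is $(K,\gamma)$-ambiguous, then for every $w$ and $k$,
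$$
\|g\|\le2/\gamma\qquad\text{and}\qquad \mathbb E\langle w^*-w,g\rangle\ \ge\ \mathrm{err}_k(w)-\theta^k .
$$

So whenever the curve lies above $\theta^k$ at some $k$, one example gives a direction that points toward $w^*$ in expectation. The proof is in Appendix B.1.

### 5.3 Guarantees for the Whole Curve

Let $\varepsilon,\delta\in(0,1)$ and $L=\lceil K\ln(4/\varepsilon)\rceil$. The first algorithm starts from $w_1=0$. In round $t$ it chooses $k_t\le L$, computes $g_t$ from a round for $k_t$, and sets
$$
w_{t+1}=w_t+\lambda g_t,\qquad \lambda=\varepsilon\gamma^2/8. \tag{3}
$$
Appendix B.2 gives the choice of $k_t$ and proves the following.

**Theorem 2 (Dimension-free bound).** Let $\mathcal D$ be $(K,\gamma)$-ambiguous.

1. After $O((\gamma^{-2}+\log L)\,\varepsilon^{-2})$ examples, a uniformly random iterate $w$ satisfies $\mathbb E\,\mathrm{err}_k(w)\le\theta^k+\varepsilon$ for every $k\ge1$.
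2. With $\tilde O(\gamma^{-2}\varepsilon^{-4})$ examples, one can find a single $w$ such that, with probability at least $1-\delta$,
$$
\mathrm{err}_k(w)\le(1-1/K)^k+\varepsilon\qquad\text{for all }k\ge1. \tag{4}
$$

The second algorithm addresses (C2). It is described and analyzed in Appendix C.

**Theorem 3 (Small margins).** Guarantee (4) can also be achieved with $\tilde O\big(K^4d^2\log^2(2/\gamma)\,\varepsilon^{-5}\big)$ examples. Here the decoder is run with a parameter $K_1\in(K,K+\varepsilon/4]$.

The notation $\tilde O$ hides factors polylogarithmic in its argument and in $1/\delta$. For each example, both algorithms find the $O(L)$ highest-scoring labels and then perform $\mathrm{poly}(d,L)$ arithmetic operations. They therefore remain efficient for exponentially many labels whenever the best labels can be listed efficiently.

**Corollary 1.** Under (4), the AUTKC error with any cutoff $B$ is at most
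$$
\frac{(K-1)(1-\theta^B)}{B}+\varepsilon .
$$
Moreover, simply sorting the scores $s^w$ gives top-$(k+m-1)$ error at most $\theta^k+\varepsilon$.

*Proof.* For the first claim, average (4) over $k\le B$. For the second, each draw is among the $m$ best remaining labels. So the first $k$ draws lie among the $k+m-1$ best labels overall. ∎

**Remark 2.** If the decoder's parameter is at most 2, then $m=1$ and the decoder is ordinary sorting. Under runner-up noise of rate at most $\theta\le1/2$, Thm. 2 thus gives a plain linear classifier with top-$k$ error at most $\theta^k+\varepsilon$, for any number of classes.

## 6 Limits of Efficient Learning

An SQ algorithm [18] submits functions $q:\mathcal X\times\mathcal Y\to[-1,1]$ and receives $\mathbb E\,q$ up to a tolerance. Call it *efficient* if it makes at most $\exp((\ln d)^{3/2})$ queries, each of tolerance at least $\exp(-(\ln d)^{3/2})$. It may output any randomized ranker. The proofs for this section are in Appendix D.

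**Theorem 4 (The curve is optimal).** Fix $K>1$ and $\varepsilon\in(0,1)$. For large $d$, there is a family of $(K,1/d)$-ambiguous distributions, with a constant number of classes, on which sorting by $s^*$ has top-1 error $o(1)$. For every efficient SQ algorithm, there are a member of the family and valid answers such that, with probability $1-o(1)$, the output satisfies
$$
\mathrm{err}_k\ \ge\ (1-1/K)^k-\varepsilon\qquad\text{for all }k\ge1 .
$$

Our first algorithm can be run with polynomially many statistical queries of inverse polynomial tolerance (Appendix B.2). So $(1-1/K)^k$ is the exact curve for this model and this class of algorithms.

**Remark 3.** Thm. 4 concerns the full model of Definition 1. Consider only case (a) of Proposition 1, with integer $K$. Uniform annotation among $K$ labels limits every ranker to top-$k$ accuracy $\min\{k/K,1\}$. Our accuracy $1-\theta^k$ matches this at $k=1$, and is at least a $1-1/e$ fraction of it for every $k$. We do not know whether this factor can be removed in polynomial time for that subclass.

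One might hope to drop the condition on the annotator and assume only that the annotation is among the $K$ best labels. The next theorem rules this out.

**Theorem 5 (Separability is not enough).** For large $d$, there are $K=\lceil(\ln d)^{8/5}\rceil$, $C=\exp(\Theta(K^{1/15}))$ and a family of distributions with the following properties.

1. Each member has a unit vector $w^*$ for which, almost surely, fewer than $K$ labels $j\ne y$ satisfy $s_j^*>s_y^*-1/d$.
2. For every efficient SQ algorithm, there are a member and valid answers such that, with probability $1-o(1)$, the output has $\mathrm{err}_k\ge1-k/C-o(1)$ for all $k$.

## 7 Conclusion

Under $(K,\gamma)$-ambiguity, a single efficiently learned linear scorer attains the top-$k$ curve $(1-1/K)^k$, and efficient SQ algorithms cannot improve any of its points. In this worst-case sense, nothing is lost by not knowing $k$ at training time. The main remaining question is whether the factor $1-1/e$ of Remark 3 is necessary for ranking-preserving annotators.

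## Appendix A. Examples of the Model (Proof of Proposition 1)

Fix $x$, a vector $s$ within $\gamma$ of $s^*$, and a set $S$ of positive probability with $|S|\ge K$. Let $\bar\eta$ be $\eta$ conditioned on $S$. We must show that $\langle\bar\eta,s\rangle\ge M_K(s;S)$.

**(a)** If $\eta_i>\eta_j$, then $s_i\ge s_j$. The law $\bar\eta$ is a mixture of uniform laws on the nonempty sets $\{i\in S:\eta_i>u\}$, $u\ge0$. Each such set consists of at most $K$ highest-scoring labels of $S$. So its mean score is at least $M_K(s;S)$.

**(b)** Let $p$ be feasible in the definition of $M_K$. The vector $\bar\eta-p$ sums to zero. It is nonnegative on relevant labels and nonpositive on the others. Relevant labels score at least as high as the others, so $\langle\bar\eta-p,s\rangle\ge0$.

**(c)** If $S$ contains both leading labels, then $\langle\bar\eta,s\rangle\ge s_{[1]}/K+\theta s_{[2]}=M_K(s;S)$. Otherwise $\bar\eta$ is a point mass on a best label of $S$.

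**(d)** We may assume equality in the bound on $K$. Then $2/\beta\le K\le14/(\beta^2\gamma)$, and
$$
(1-\beta)^{K-1}\le(\beta\gamma/4)^3\le\min\{1/K,\ \beta\gamma/4\}.
$$
The relevant labels form an initial segment of the order, and passing from $s^*$ to $s$ preserves their positions. Conditioning on $S$ preserves the lower bound $\beta$ on the stopping probability. So the $k$ best labels of $S$ have $\bar\eta$-mass $P_k\ge1-(1-\beta)^k$. Sort the scores within $S$ and sum by parts:
$$
\langle\bar\eta,s\rangle-M_K(s;S)=\sum_{k<|S|}(s_{[k]}-s_{[k+1]})\big(P_k-\min\{k/K,1\}\big).
$$
The function $1-(1-\beta)^k-k/K$ is concave in $k$ and nonnegative at $0$ and $K-1$. Hence all terms with $k<K$ are nonnegative. The first is at least $2\gamma\cdot\beta/2=\beta\gamma$. The scores have range at most 4, so the terms with $k\ge K$ total at least $-4(1-\beta)^K\ge-\beta\gamma$. ∎

## Appendix B. The First-Order Algorithm

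### B.1 The Update Direction (Proof of Thm. 1)

Fix $w$, $x$ and $S$ with $|S|\ge K$. Put $U_y=(s^*+a)_y-\langle p,s^*+a\rangle$, so that
$$
\langle w^*-w,\psi_y\rangle=U_y-V_y. \tag{5}
$$
Call weights $\omega:S\to[0,\infty)$ *admissible* if they attain their maximum at every label of $H\cup\{c\}$.

**Lemma 1.** For admissible weights, $\sum_{y\in S}\eta_y\omega_yU_y\ge0$.

*Proof.* Write $\omega_y=\int_0^\infty\mathbf 1[\omega_y>u]\,du$. Each nonempty level set $S'=\{\omega>u\}$ contains $H\cup\{c\}$. So $|S'|\ge K$, and $p$ is feasible for $M_K(\cdot\,;S')$. Apply (1) to $S'$ and $s^*+a$, and integrate over $u$. ∎

Given $x$, the decoder's draws are independent of $y$. With $r$ computed on $S_j$, we therefore have
$$
\mathbb E\big[\mathbf 1[y\in S_j](1-Kr_y)\big]=\mathrm{err}_{j-1}-K(\mathrm{err}_{j-1}-\mathrm{err}_j)=K(\mathrm{err}_j-\theta\,\mathrm{err}_{j-1}),
$$
where $\mathrm{err}_0=1$. Multiply by $\theta^{k-j}/K$ and sum over $j\le k$. The right side telescopes to $\mathrm{err}_k-\theta^k$. When $|S_j|<K$, we have $1-Kr_y<0$, so discarding these cases can only increase the left side. Thus
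$$
\mathbb E\big[\mathbf 1[\text{active}]\,(1-Kr_y)\big]\ \ge\ \mathrm{err}_k(w)-\theta^k. \tag{6}
$$

In an active round, (2) and (5) give $\langle w^*-w,g\rangle=U_y/b_y+1-Kr_y$. The weights $1/b_y$ are admissible. So Lemma 1 and (6) prove the inequality in Thm. 1. The norm bound follows from $\|\psi_y\|\le2$ and $b_y\ge\gamma$. ∎

### B.2 The Whole Curve (Proof of Thm. 2)

Since $\theta^L\le\varepsilon/4$ and $\mathrm{err}_k$ is nonincreasing in $k$, it suffices to achieve $\mathrm{err}_k\le\theta^k+3\varepsilon/4$ for $k\le L$.

Suppose that $k_t$ is chosen in any way before the example of round $t$ is drawn. Put $e_t=\mathrm{err}_{k_t}(w_t)-\theta^{k_t}$ and $\Phi_t=\|w^*-w_t\|^2$. Let $\mathbb E_t$ denote expectation given the past and $k_t$. By (3) and Thm. 1,
$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-2\lambda e_t+4\lambda^2/\gamma^2=\Phi_t-2\lambda(e_t-\varepsilon/4). \tag{7}
$$
Take $T\ge32/(\gamma\varepsilon)^2$, and recall that $\Phi_1\le1$.

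**Part 1.** Summing (7) gives $\frac1T\sum_t\mathbb E\,e_t\le\varepsilon/4+1/(2\lambda T)\le3\varepsilon/8$.

Draw $k_t$ by exponential weights over $\{1,\dots,L\}$. After each round, run the decoder of $w_t$ afresh on $x_t$, and give each $k$ the reward
$$
\mathbf 1[y_t\text{ is not among the first }k\text{ draws}]-\theta^k .
$$
This reward lies in $[-1,1]$ and has conditional mean $\mathrm{err}_k(w_t)-\theta^k$. For such rewards, exponential weights has regret at most $\sqrt{2T\ln L}$ [19]. So for every $k\le L$,
$$
\frac1T\sum_t\mathbb E\,\mathrm{err}_k(w_t)\le\theta^k+\frac{3\varepsilon}8+\sqrt{\frac{2\ln L}T}.
$$
It remains to take $T\ge128\,\varepsilon^{-2}\ln L$.

**Part 2.** Stop the process just before the first round with $e_t\le\varepsilon/2$. Until then, (7) gives an expected decrease of at least $\lambda\varepsilon/2$ per round. Since $\Phi_t\ge0$ and $T\lambda\varepsilon/2\ge2$, the probability that no such round occurs by time $T$ is at most $1/2$. The next lemma completes the proof.

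**Lemma 2.** Suppose that, for every adaptive choice of the $k_t$, an algorithm reaches $e_t\le\varepsilon/2$ within $T$ rounds with probability at least $1/2$. Then (4) can be achieved with probability $1-\delta$ from $\tilde O(T/\varepsilon^2)$ examples.

*Proof.* Make $R=\lceil\log_2(2/\delta)\rceil$ independent runs. Before each round, estimate $\mathrm{err}_k(w_t)-\theta^k$ for all $k\le L$ from $n_0=\lceil32\varepsilon^{-2}\ln(4TR/\delta)\rceil$ fresh examples. Let $k_t$ maximize the estimate. Output the iterate whose maximal estimate is smallest.

Apply the Dvoretzky–Kiefer–Wolfowitz inequality [20] to the rank of $y$. In a given round, some estimate errs by more than $\varepsilon/8$ with probability at most $2e^{-n_0\varepsilon^2/32}\le\delta/(2TR)$. So with probability $1-\delta$, all estimates are accurate and some round has $e_t\le\varepsilon/2$. That round has maximal estimate at most $5\varepsilon/8$. The output therefore has $\mathrm{err}_k\le\theta^k+3\varepsilon/4$ for all $k\le L$. ∎

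**Statistical queries.** Each $\mathrm{err}_k(w_t)$ is a statistical query. Replace $g_t$ by an estimate of $\mathbb E_tg_t$ with Euclidean error at most $\varepsilon/8$, which takes $d$ queries. While $e_t>\varepsilon/2$ and $\Phi_t\le1$,
$$
\Phi_{t+1}\le\Phi_t-\tfrac34\lambda\varepsilon+\lambda^2(2/\gamma+\varepsilon/8)^2\le\Phi_t-\lambda\varepsilon/8 .
$$
So a round with $e_t\le\varepsilon/2$ occurs within $O(\gamma^{-2}\varepsilon^{-2})$ rounds, and the selection rule of Lemma 2 applies.

## Appendix C. The Second-Order Algorithm (Proof of Thm. 3)

The algorithm combines an online Newton step [21] with a clipping rule. The clipping plays the role of outlier removal in [4], [22].

### C.1 A Stronger Form of Lemma 1

Let $\rho=1/\lceil8/\varepsilon\rceil$. Let $K_0$ be the least multiple of $\rho$ that is at least $K$, and put
$$
K_1=K_0+\rho,\qquad \kappa=\frac1{K_0}-\frac1{K_1}=\frac{\rho}{K_0K_1}.
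$$
The distribution is $(K_0,\gamma)$-ambiguous. We run the decoder and the rounds of Sec. 5 with $K_1$ in place of $K$, and write $\theta_1=1-1/K_1$.

Because $ku(1-u)^{k-1}\le1$ on $[0,1]$, integration gives
$$
(1-u_1)^k-(1-u_2)^k\le\ln(u_2/u_1)\qquad(0<u_1\le u_2\le1). \tag{8}
$$
In particular, $\theta_1^k\le\theta^k+\varepsilon/4$ for all $k$.

No integer lies strictly between $K_0$ and $K_1$, so $m\le K_0$. It follows that $p_c\ge1-K_0/K_1\ge\kappa$. Also $p_i=1/K_1\ge\kappa$ for $i\in H$.

**Lemma 3.** For admissible weights and any choice of labels $i(y)\in H\cup\{c,y\}$,
$$
\sum_{y\in S}\eta_y\omega_y|U_{i(y)}|\ \le\ \frac3\kappa\sum_{y\in S}\eta_y\omega_yU_y .
$$

*Proof.* As in Lemma 1, it suffices to treat the indicator of a set $S'\supseteq H\cup\{c\}$ of positive probability. Let $\bar U$ be the conditional mean of $U_y$ on $S'$. Let $j$ maximize $U$ on $S'$, and let $i$ minimize $U$ on $H\cup\{c\}$. Since $\langle p,U\rangle=0$, we have $U_i\le0\le U_j$.

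Move mass $\kappa$ in $p$ from $i$ to $j$. The result is a probability vector on $S'$ with entries at most $1/K_0$. So (1) gives $\bar U\ge\kappa(U_j-U_i)$.

Hence $|U|\le\bar U/\kappa$ on $H\cup\{c\}$. Moreover, $|U_y|=2\max\{U_y,0\}-U_y$ has conditional mean at most $2U_j\le2\bar U/\kappa$. Adding the two bounds proves the lemma. ∎

### C.2 The Update

Set
$$
\Gamma=1+10d\ln(1+\gamma^{-2}),\qquad \alpha=\frac{\kappa^2}{72\Gamma},\qquad T=\Big\lceil\frac{8\Gamma}{\alpha\varepsilon}\Big\rceil .
$$
Since $\kappa\le\varepsilon/(8K_1)$, these choices give $\alpha\le\varepsilon/(32K_1^2)$ and $4T\alpha^2\le1$.

Start with $w=0$ and $A=I$, and write $\|v\|_*^2=v^\top A^{-1}v$. An inactive round changes nothing. In an active round, let $i(y)$ maximize $\|\psi_i\|_*$ over $i\in H\cup\{c,y\}$, and put
$$
\omega_y=\min\Big\{\frac\alpha{b_y},\ \frac{\sqrt\alpha}{\|\psi_{i(y)}\|_*}\Big\},\qquad h=\omega_y\psi_y,\qquad h'=\omega_y\psi_{i(y)} .
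$$
Then update
$$
w^+=w+A^{-1}h,\qquad A^+=A+h'h'^\top .
$$
Both denominators in $\omega_y$ are minimal at every $y\in H\cup\{c\}$. So the weights are admissible.

### C.3 Progress in One Round

Let $\Delta=w^*-w$ and $\Phi=\Delta^\top A\Delta$. In an active round, put $\nu=\|h'\|_*^2$ and $\xi=1-K_1r_y\le1$. In an inactive round, put $\nu=0$.

Consider an active round. We have $\|h\|_*^2\le\nu\le\alpha\le1$. Expanding and using Cauchy–Schwarz gives
$$
\Phi^+=\Phi-2\langle\Delta,h\rangle+\|h\|_*^2+\langle\Delta-A^{-1}h,h'\rangle^2\le\Phi-2\langle\Delta,h\rangle+2\langle\Delta,h'\rangle^2+3\nu .
$$

*The linear term.* By (2) and (5), $\langle\Delta,h\rangle=\omega_yU_y+\omega_yb_y\xi$. Either $\omega_yb_y=\alpha$, or $\omega_yb_y<\alpha$ and $\nu=\alpha$. In both cases,
$$
\langle\Delta,h\rangle\ge\omega_yU_y+\alpha\xi-\nu .
$$

*The quadratic term.* We have $\langle\Delta,h'\rangle=\omega_y(U_{i(y)}-V_{i(y)})$. By (2), $|V_{i(y)}|\le K_1b_y$, so $\omega_y|V_{i(y)}|\le\alpha K_1$. Also $|\langle\Delta,h'\rangle|\le\sqrt{\alpha\Phi}$. Considering which of $|U_{i(y)}|$ and $|V_{i(y)}|$ is larger, we get
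$$
\langle\Delta,h'\rangle^2\le2\sqrt{\alpha\Phi}\;\omega_y|U_{i(y)}|+4\alpha^2K_1^2 .
$$

Together these give
$$
\Phi^+\le\Phi-2\alpha\xi+8\alpha^2K_1^2+5\nu+\Big(4\sqrt{\alpha\Phi}\;\omega_y|U_{i(y)}|-2\omega_yU_y\Big).
$$
Suppose that $\Phi\le2\Gamma$. Then $4\sqrt{\alpha\Phi}\le2\kappa/3$, so by Lemma 3 the bracket contributes at most zero in expectation. Further, $\ln\det A^+-\ln\det A=\ln(1+\nu)\ge\nu/2$. Define
$$
\Psi=\Phi+\Gamma-1-10\ln\det A .
$$
Using (6), we conclude that
$$
\Phi\le2\Gamma\ \text{ and }\ \mathrm{err}_k(w)-\theta_1^k>\frac\varepsilon4\quad\Longrightarrow\quad\mathbb E\,\Psi^+\le\Psi-\frac{\alpha\varepsilon}2+8\alpha^2K_1^2\le\Psi-\frac{\alpha\varepsilon}4 . \tag{9}
$$

### C.4 The Number of Rounds

Since $\|h'\|\le2\alpha/\gamma$, the eigenvalues of $A$ stay at most $1+4T\alpha^2/\gamma^2\le1+\gamma^{-2}$ throughout the $T$ rounds. Thus $\Psi_t\ge\Phi_t\ge0$. Also $\Psi_1\le\Gamma$.

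Let $\sigma$ be the first round in which a hypothesis of (9) fails, or $T+1$ if there is none. By optional stopping, the nonnegative variable
$$
X=\Psi_\sigma+\frac{\alpha\varepsilon}4(\sigma-1)
$$
has mean at most $\Gamma$. If $\sigma=T+1$ or $\Phi_\sigma>2\Gamma$, then $X\ge2\Gamma$. By Markov's inequality, this has probability at most $1/2$.

Otherwise, round $\sigma\le T$ satisfies $\mathrm{err}_{k_\sigma}(w_\sigma)\le\theta_1^{k_\sigma}+\varepsilon/4\le\theta^{k_\sigma}+\varepsilon/2$. This holds for any adaptive choice of the $k_t$. Now apply Lemma 2 with $T=O(K^4d^2\log^2(2/\gamma)\,\varepsilon^{-3})$. ∎

## Appendix D. Statistical Query Lower Bounds

Throughout, $N=\lceil(\ln d)^{8/5}\rceil$ and $J=\lceil N^{8/15}\rceil$. An efficient algorithm makes $e^{o(N)}$ queries of tolerance $e^{-o(N)}$. Fix a set $\mathcal V$ of $e^{\Omega(N)}$ unit vectors in $\mathbb R^N$ whose pairwise inner products are at most $1/2$ in absolute value. Independent random unit vectors give such a set.

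### D.1 Two Tools

Let $\mathcal B_a$ be the set of integrable functions $u$ whose transform $\hat u(\xi)=\int u(z)e^{-2\pi i\xi z}dz$ vanishes outside $[-a,a]$. Call a bounded function $f$ *$a$-flat* if $\int(f-1)u=0$ for all $u\in\mathcal B_a$.

Every bounded 1-periodic function of mean 1 is $a$-flat for all $a<1$. Indeed, for $u\in\mathcal B_a$, the periodization $\sum_nu(z+n)$ has vanishing Fourier coefficients at all nonzero integers, so it is constant.

**Lemma 4.** Fix $a>0$. Let $f\ge0$ be $a$-flat with $\|f\|_\infty\le e^{o(N)}$. Let $x\sim\mathcal N(0,I_N)$, and put $f_v=f(\sqrt N\langle v,x\rangle)$. For distinct $v,v'\in\mathcal V$, both $\mathbb Ef_v$ and $\mathbb Ef_vf_{v'}$ equal $1\pm e^{-\Omega(N)}$.

*Proof.* Let $G$ be a centered Gaussian density with variance in $[3N/4,N]$. Define $\hat u=\hat G\chi$, where $\chi$ is the trapezoid equal to 1 on $[-a/2,a/2]$ and to 0 outside $[-a,a]$. By Cauchy–Schwarz and Plancherel,
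$$
\|G-u\|_1\le\|\hat G(1-\chi)\|_2+\|(\hat G(1-\chi))'\|_2\le e^{-\Omega(N)} .
$$
All translates of $u$ lie in $\mathcal B_a$. So $f$ has mean $1\pm e^{-\Omega(N)}$ under every translate of $G$. This proves the first claim. For the second, condition on $\langle v,x\rangle$. Then $\sqrt N\langle v',x\rangle$ is Gaussian with variance in $[3N/4,N]$, and the same estimate applies. ∎

**Lemma 5.** Let $\mathcal D_0$ be a distribution, with expectation $\mathbb E_0$ and $C\le e^{o(N)}$ classes. For $v\in\mathcal V$, let $0\le\ell_v\le e^{o(N)}$ be functions such that $\mathbb E_0\ell_v$ and $\mathbb E_0\ell_v\ell_{v'}$ equal $1\pm e^{-\Omega(N)}$ whenever $v\ne v'$. Form $\mathcal D_v$ by deleting an event of mass $e^{-\Omega(N)}$ from the measure $\ell_v\mathcal D_0$ and normalizing.

Then for every efficient SQ algorithm there are $v$ and valid answers for $\mathcal D_v$ with the following property. With probability $1-o(1)$, all top-$k$ errors of the output on $\mathcal D_v$ are within $o(1)$ of those on $\mathcal D_0$.

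*Proof.* The Gram matrix of the functions $\ell_v-1$ has absolute row sums at most $e^{o(N)}+|\mathcal V|e^{-\Omega(N)}$. This bounds its largest eigenvalue. Hence every $q$ with $|q|\le1$ satisfies
$$
\frac1{|\mathcal V|}\sum_v\big(\mathbb E_0[q(\ell_v-1)]\big)^2\le e^{-\Omega(N)} .
$$
By Markov's inequality, the means of $q$ under $\mathcal D_v$ and $\mathcal D_0$ differ by at most $e^{-\Omega(N)}$ for all but an $e^{-\Omega(N)}$ fraction of $v$.

Run the algorithm with the answers $\mathbb E_0q$. Its queries and output then do not depend on $v$. Regard the $C$ top-$k$ errors of the output as additional queries. By a union bound, for uniform $v$ and with probability $1-o(1)$, all these means are accurate for $\mathcal D_v$ to within $e^{-\Omega(N)}$. Fix a $v$ that attains this probability. The oracle answers $\mathbb E_0q$ when this is valid, and gives the true mean otherwise. ∎

### D.2 The One-Dimensional Construction

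Let $\zeta\in(0,1/4)$, and let $\mathrm{dist}(z)$ be the distance from $z$ to the nearest integer. Define
$$
f_-(z)=\frac{\mathbf 1[\mathrm{dist}(z)\ge\zeta/2]}{1-\zeta},\qquad P(z)=\frac2\zeta\,\mathbf 1[\mathrm{dist}(z)\le\zeta/4],\qquad F(z)=f_-(z)\,\mathbf 1[|z|\ge J].
$$
Both $f_-$ and $P$ are 1-periodic with mean 1.

Put $a=\zeta/2$. Let $W$ be the de la Vallée Poussin kernel with
$$
\hat W=2\cdot\mathbf 1_{[-1/4-a,\,1/4+a]}*\mathbf 1_{[-1/4,\,1/4]} .
$$
It is real and even, lies in $\mathcal B_{1/2+a}$, and has $\hat W=1$ on $[-a,a]$. Cauchy–Schwarz and Plancherel give $\|W\|_1\le\sqrt{1+4a}\le1+\zeta$. With $\mu=(1-\zeta)/(1+\zeta)$, define
$$
f_+=\mu F+P\cdot(1-\mu\,W*F).
$$
Since $\mu\|W*F\|_\infty\le1$, we have $\mu F\le f_+\le1+4/\zeta$.

The function $f_+$ is $a$-flat. To see this, write
$$
f_+-1=\mu(F-W*F)+(P-1)(1-\mu\,W*F),
$$
and take $u\in\mathcal B_a$. The first term is orthogonal to $u$ because $W*u=u$. The second is orthogonal to $u$ because $(1-\mu W*F)\,u\in\mathcal B_{1/2+2a}$ and $1/2+2a<1$.

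Finally, define the polynomial of degree $4J$
$$
Q(z)=\prod_{l=-J}^{J-1}\big(z-l-\tfrac{3\zeta}8\big)\big(z-l-1+\tfrac{3\zeta}8\big).
$$
It is negative exactly when $|z|<J$ and $\mathrm{dist}(z)>3\zeta/8$. The definitions give three properties.

- **(P1)** If $Q(z)<0$, then $f_+(z)=0$.
- **(P2)** If $Q(z)>0$, then $f_+(z)\ge\mu f_-(z)$. If also $|z|<J$, then $f_-(z)=0$.
- **(P3)** If any of $f_+,f_-,P$ is positive at $z$, then $|Q(z)|\ge Q_{\min}:=(\zeta/8)^{4J}$. If $|z|\le2N$, then $|Q(z)|\le Q_{\max}:=(3N)^{4J}$.

Let $r_1,\dots,r_{4J}$ be the roots of $Q$. Then
$$
Q(\sqrt N\langle v,x\rangle)=\Big\langle\bigotimes_{i=1}^{4J}(\sqrt N\,v,\,-r_i),\ (x,1)^{\otimes4J}\Big\rangle . \tag{10}
$$
So this polynomial is a linear score in features that do not depend on $v$. For $\|x\|\le2\sqrt N$, the dimension and the norms of both tensors are at most $e^{O(J\ln N)}=d^{o(1)}$. We pad the features with zeros to dimension $d$, and set them to zero outside this ball.

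### D.3 Optimality of the Curve (Proof of Thm. 4)

Choose a constant $\zeta$ so small that $\beta=(1/K+\zeta)/\mu$ satisfies $\beta<1$ and $\ln(\beta K)\le\varepsilon/4$. Choose a constant $n$ with $\theta^n\le\varepsilon/4$, and let $C=n+1$.

**The distributions.** Under $\mathcal D_0$, the instance consists of independent blocks $x_1,\dots,x_n\sim\mathcal N(0,I_N)$. Independently of these, draw independent signs $\tau_1,\dots,\tau_n$, each equal to $+$ with probability $\beta$. The label $y$ is the first $j$ with $\tau_j=+$, or $n+1$ if there is none. For $v\in\mathcal V$, put
$$
z_j=\sqrt N\langle v,x_j\rangle,\qquad \ell_v=\prod_{j\le n}f_{\tau_j}(z_j).
$$
Obtain $\mathcal D_v$ from $\ell_v\mathcal D_0$ by deleting the event that some $\|x_j\|>2\sqrt N$, and normalizing. The deleted event has mass $e^{-\Omega(N)}$. By Lemma 4 and the independence of the blocks, Lemma 5 applies.

**Hardness.** Under $\mathcal D_0$, the label is independent of the instance. Any $k$ labels have total probability at most
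$$
1-(1-\beta)^k+(1-\beta)^n\le1-\theta^k+\varepsilon/2,
$$
where we used (8). So every ranker has $\mathrm{err}_k\ge\theta^k-\varepsilon/2$ on $\mathcal D_0$. Lemma 5 now gives the claimed lower bound.

**Ambiguity.** Put $\Lambda=2Q_{\max}/(\zeta Q_{\min})$. Define unnormalized scores $\sigma_j=\Lambda^{n-j}Q(z_j)$ for $j\le n$, and $\sigma_{n+1}=0$.

Fix an instance of positive density under $\mathcal D_v$, and let $I=\{j\le n:Q(z_j)>0\}\cup\{n+1\}$. Given the instance, the signs are independent. By (P1), $\eta$ is supported on $I$. By (P2), for $j\in I$ with $j\le n$, the sign $\tau_j$ is $+$ with conditional probability at least $\beta\mu/(\beta\mu+1-\beta)\ge\beta\mu$. Hence
$$
\eta_j\ge(1/K+\zeta)\sum_{i\ge j}\eta_i . \tag{11}
$$

Let $\|s-\sigma\|_\infty\le\gamma_0:=\zeta Q_{\min}/4$. Take $S$ of positive probability with $|S|\ge K$, and let $j=\min(S\cap I)$.

If $j=n+1$, then the conditional law on $S$ is a point mass at $j$. All other labels of $S$ have $\sigma_i\le-Q_{\min}$. So $j$ has the highest $s$-score in $S$, and (1) holds.

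If $j\le n$, then (11) and the nonnegativity of $\sigma$ on $I$ give
$$
\mathbb E[s_y\mid x,\ y\in S]\ge(1/K+\zeta)\sigma_j-\gamma_0 .
$$
Every other label of $S$ has $\sigma_i\le\Lambda^{n-j-1}Q_{\max}\le\zeta\sigma_j/2$. Therefore
$$
M_K(s;S)\le\sigma_j/K+\zeta\sigma_j/2+\gamma_0 .
$$
Since $2\gamma_0\le\zeta\sigma_j/2$, condition (1) holds again.

By (10), the scores $\sigma_j$ are linear, with the factor $\Lambda^{n-j}$ placed in the features. Scaling the features and the weight vector to norm at most 1 turns $\gamma_0$ into a margin of $e^{-O(J\ln N)}\ge1/d$.

**The true scorer.** The highest-scoring label is $\min I$. If all $|z_j|<J$, then (P1) and (P2) show that $\tau_j=+$ exactly when $Q(z_j)>0$. In that case $y=\min I$. As $\ell_v$ is bounded by a constant, the remaining event has probability $O(e^{-J^2/(2N)})=o(1)$. ∎

### D.4 Top-K Separable Data (Proof of Thm. 5)

Take $\zeta=\exp(-N^{1/15}/4)$, $K=N$ and $C=\lfloor N/(2\zeta)\rfloor$. Under $\mathcal D_0$, the instance has $C$ independent blocks $x_j\sim\mathcal N(0,I_N)$, and $y$ is uniform and independent of them. With $z_j$ as above, put $\ell_v=P(z_y)$ and give label $j$ the score $Q(z_j)$. The function $P$ is $\frac12$-flat and bounded by $e^{o(N)}$, so Lemma 4 applies.

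Under $\ell_v\mathcal D_0$, the annotated label has score at least $Q_{\min}$. Given $y$, the other $z_j$ are independent $\mathcal N(0,N)$ variables. If $Q(z_j)>0$, then $\mathrm{dist}(z_j)<3\zeta/8$ or $|z_j|\ge J$. Apply Lemma 4 to the normalized indicator of the first event, and a Gaussian tail bound to the second. For large $N$, this gives
$$
\mathbb P[Q(z_j)>0]\le\tfrac{3\zeta}4\big(1+e^{-\Omega(N)}\big)+2e^{-J^2/(2N)}\le\zeta .
$$
The expected number of other labels with positive score is thus at most $N/2$. By a Chernoff bound, this number reaches $N$ with probability $e^{-\Omega(N)}$.

Delete this event, together with the event that some $\|x_j\|>2\sqrt N$, and normalize to obtain $\mathcal D_v$. Almost surely, all but fewer than $K$ of the other labels now score at least $Q_{\min}$ below the annotated one. After the normalization in (10), this gap is at least $e^{-O(N^{3/5})}\ge1/d$. This proves the first claim.

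On $\mathcal D_0$, every ranker has top-$k$ error $1-k/C$ for $k\le C$. Lemma 5 gives the second claim. ∎
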